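# Exact Distributional Equivalence in Linear Non-Gaussian Latent-Variable Causal Models: Hardness and the Limits of Graphical Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery depends on knowing which graphs generate the same distributions. For linear non-Gaussian models with latent variables and cycles, Dai, Albrecht, Spirtes and Zhang (2026) gave a rank criterion and a system of local moves, both stated for equality of the observed distribution sets. We show that their criterion does not imply this equality, and that no criterion of the same form characterizes it unless the polynomial hierarchy collapses. Exact equivalence is hard both for $\Pi_2^p$ and for the universal theory of the reals. This holds even for two irreducible DAGs that have three observed variables, share all observable path ranks, and differ in one edge. We prove a matching upper bound for DAGs with any fixed number of observed variables. Hardness persists when zero edge weights are forbidden. By contrast, the rank criterion is exactly as hard as graph isomorphism, and it is exact for irreducible DAGs with two observed variables.

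## 1 Introduction

An equivalence characterization tells a discovery method which graphs it must treat as one. For fully observed DAGs, Markov equivalence has both a short criterion (Verma & Pearl, 1990) and a description by edge reversals (Chickering, 1995). Both are exact: equivalent graphs share every distribution, faithful or not.

Linear non-Gaussian (LiNG) models allow finer distinctions. Their ambiguities have been studied with cycles (Lacerda et al., 2008) and with latent variables (Salehkaleybar et al., 2020; Adams et al., 2021). Dai et al. (2026) treated both at once. Their criterion asks for a vertex permutation that preserves all observable ranks, and their moves are cycle reversals and admissible edge additions or deletions.

Dai et al. define equivalence as equality of distribution sets, but their proof compares generic parameters. The two notions already differ for the instrumental-variable graph (Example 1). One might expect an extra graphical condition, or a stricter rule for adding edges, to recover exactness.

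We ask whether such a repair exists, how hard the exact problem is, and where the difficulty begins. Our contributions are as follows.

1. We reduce exact equivalence, which quantifies over all noise laws, to a condition on the column directions of mixing matrices (§3).
2. We determine its complexity for DAGs with any fixed number $p\ge3$ of observed variables. Deciding whether one rank-preserving edge addition changes the model is already $\Pi_2^p$-hard and $\forall\mathbb R$-hard (§4).
3. We deduce conditional impossibility results for graphical and transformational criteria. Unconditionally, we construct inequivalent DAGs that no rational edge weights distinguish (§4).
4. We show that three observed variables is the threshold for DAGs, and that the rank criterion is graph-isomorphism complete (§5).

All proofs are in Appendix A.

## 2 Problem Setup

### 2.1 Preliminaries

**Models.** A model is a digraph $\mathcal G$ without self-loops, whose vertices $V$ are split into latent vertices $L$ and observed vertices $X$. Each edge $v\to u$ has a real weight $B_{u,v}$, possibly zero, and all other entries of $B$ vanish. The variables satisfy $V=BV+E$. Here $I-B$ is invertible, and the noise terms $E_v$ are independent, non-constant and non-Gaussian.

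Thus $X=AE$ for the *mixing matrix* $A=((I-B)^{-1})_{X,:}$. Let $\mathcal A(\mathcal G)$ be the set of mixing matrices and $\mathcal P(\mathcal G)$ the set of laws of $X$. These are the conventions of Dai et al. We write $\mathcal A^*$ and $\mathcal P^*$ when every edge must have nonzero weight.

**Columns.** Let $\varepsilon_v$ be the unit vector $e_v$ for observed $v$, and zero for latent $v$. The columns of $A$ satisfy
$$a_v=\varepsilon_v+\sum_{u\in\operatorname{ch}(v)}B_{u,v}\,a_u. \tag{1}$$
In a DAG, (1) determines $A$ from the weights. We write $\langle T\rangle$ for the span of the columns indexed by $T$.

**Ranks and irreducibility.** The *path rank* $\rho_{\mathcal G}(Z,Y)$ is the largest number of vertex-disjoint directed paths from $Y$ to $Z$. For $Z\subseteq X$ we call it *observable*. It then equals the generic, and hence maximal, rank of $A_{Z,Y}$ (Dai et al., Lemma 2).

A model is *irreducible* if each nonempty set of latents has at least two children outside itself. In a DAG this means that each latent has at least two children (Dai et al., Proposition 1).

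### 2.2 Two Notions of Equivalence

**Definition 1 (Exact and rank equivalence).** Two models with observed set $X$ are *exactly equivalent* if $\mathcal P(\mathcal G)=\mathcal P(\mathcal H)$. They are *rank equivalent* if some bijection $\pi$ between their vertex sets satisfies
$$\rho_{\mathcal G}(Z,Y)=\rho_{\mathcal H}(Z,\pi(Y))\quad\text{for all }Z\subseteq X\text{ and }Y\subseteq V(\mathcal G).$$

Lemma 3 of Dai et al. asserts that these notions agree on irreducible models. Their Theorems 2 and 3 rest on that assertion.

**Example 1 (The two notions differ).** Let $\mathcal G_1$ have edges $X_1\to X_2\to X_3$ and $X_2\leftarrow L\to X_3$. Obtain $\mathcal G_2$ by replacing $X_1\to X_2$ with $X_1\to L$. Both graphs are irreducible.

In both, $a_{X_3}=e_3$, and $a_{X_2},a_L$ have generic directions in $\operatorname{span}(e_2,e_3)$. The column $a_{X_1}$ is $e_1+\gamma a_{X_2}$ in $\mathcal G_1$ and $e_1+\gamma a_L$ in $\mathcal G_2$. Swapping $X_2$ and $L$ therefore gives a rank equivalence.

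In $\mathcal G_2$, give $L\to X_2$ weight zero and all other edges weight one. Then $X_1$ is independent of $X_2$ but not of $X_3$. In $\mathcal G_1$, the first independence forces $\gamma=0$, which makes $X_1$ independent of $X_3$ too. So the graphs are not exactly equivalent. ∎

The failing step in the proof of Dai et al. is the passage from generic matrices to all matrices. Example 1 does not affect their generic comparison or their combinatorial descriptions of rank equivalence.

### 2.3 Real and Boolean Quantifiers

**Definition 2 (The class $\forall\mathbb R\cdot\mathsf{NP}$).** This class consists of the problems that are polynomial-time many-one reducible to deciding sentences
$$\forall x\in\mathbb R^n\ \ \exists y\in\{0,1\}^m:\quad C\big(\mathbf 1[f_1(x)=0],\dots,\mathbf 1[f_k(x)=0],\,y\big)=1. \tag{2}$$
Here $C$ is a Boolean circuit, and each $f_i$ is given by an arithmetic circuit over $0,1,+,-,\times$.

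Taking $f_i=x_i$ shows that the class contains $\Pi_2^p$. Sentence (2) can also say that a polynomial system has no real solution, so the class contains $\forall\mathbb R$ (see Schaefer et al., 2024).

## 3 Developing Geometric Tools for Exact Equivalence

We first remove the noise laws from the problem. We then encode (2) in the linear dependencies among vectors in $\mathbb R^3$.

### 3.1 From Distributions to Directions

For a one-dimensional subspace $d$, let $m_A(d)$ count the nonzero columns of $A$ in $d$. Write $A'\preceq A$ if, for every $d$,
$$m_{A'}(d)\le m_A(d),\qquad\text{and}\qquad m_{A'}(d)=0\ \Rightarrow\ m_A(d)=0.$$

**Lemma 1 (Inclusion via directions).** *Fix a matrix $A$. The law of $AE$ lies in $\mathcal P(\mathcal G)$ for every admissible noise vector $E$ if and only if some $A'\in\mathcal A(\mathcal G)$ satisfies $A'\preceq A$.*

The matching between the columns of $A'$ and $A$ may depend on $A$. Rank equivalence uses a single permutation, whereas exact equivalence may need a different one for each degenerate matrix. This change in quantifier order is the source of the hardness.

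### 3.2 From Real Sentences to Span Tests

Let $X=\{X_1,X_2,X_3\}$ and let $\Omega\supseteq X$ be finite. A *configuration* is a family $(a_u)_{u\in\Omega}$ in $\mathbb R^3$ with $a_{X_i}=e_i$. It is *simple* if every two of its vectors are linearly independent.

A *test* is a pair $(w,S)$ with $w\in\Omega$, $S\subseteq\Omega$ and $|S|\in\{2,3\}$. It *passes* if $a_w\in\langle S\rangle$, and *fails* otherwise.

Suppose that a CNF formula $\Phi$ has a designated pair of variables $I_j$ for each test $j$, with different pairs disjoint. An assignment *claims* $j$ if it equals $00$ on $I_j$. A configuration is *accepted* if some satisfying assignment of $\Phi$ claims only passing tests.

**Lemma 2 (Encoding by span tests).** *From a sentence (2), one can compute in polynomial time a set $\Omega$, such a formula $\Phi$ with two or three distinct variables per clause, and a clause $c^*$ of $\Phi$, so that:*

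- *(a) Every assignment of the pairs $I_j$ extends to one satisfying all clauses other than $c^*$.*
- *(b) If a configuration is accepted, then every assignment of the pairs that claims all its passing tests extends to one satisfying $\Phi$.*
- *(c) If the sentence is false, then some simple configuration is not accepted.*
- *(d) If a configuration with coordinates in a subfield $K\subseteq\mathbb R$ is not accepted, then the sentence fails at some $x\in K^n$.*

## 4 The Complexity of Exact Equivalence

### 4.1 Main Result

**Theorem 1 (Complexity of exact equivalence).** *Fix $p\ge3$.*

1. *Exact equivalence of DAGs with $p$ observed variables is $\forall\mathbb R\cdot\mathsf{NP}$-complete. Hardness holds for irreducible pairs that have identical observable path ranks and differ in one edge.*
2. *Deciding $\mathcal P^*(\mathcal G)=\mathcal P^*(\mathcal H)$ is also $\forall\mathbb R\cdot\mathsf{NP}$-hard, for irreducible DAGs with $p$ observed variables and identical observable path ranks.*

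*For arbitrary digraphs and unrestricted $p$, exact equivalence lies in $\forall\exists\mathbb R\subseteq\mathsf{PSPACE}$.*

The criteria of Dai et al. have the form "there is a permutation such that, for all vertex sets, an easily checked condition holds." This form places a problem in $\Sigma_2^p$, so $\Pi_2^p$-hardness obstructs every refinement that keeps it.

**Corollary 1 (No exact graphical criterion).** *Consider exact equivalence of irreducible DAGs with three observed variables. Unless the polynomial hierarchy $\mathsf{PH}$ collapses, it has:*

- *no characterization $\exists\pi\,\forall Z,Y:\ R(\mathcal G,\mathcal H,\pi,Z,Y)$ with $R$ decidable in polynomial time;*
- *no characterization by polynomial-size sequences of moves checkable in polynomial time.*

*Unless $\exists\mathbb R\subseteq\mathsf{PH}$, no fixed number of quantifiers over permutations, vertex sets and subgraphs, followed by a polynomial-time test, suffices either.*

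The construction also has a consequence that needs no complexity assumption.

**Corollary 2 (A difference that requires $\sqrt2$).** *There are irreducible DAGs $\mathcal G\subset\mathcal H$ with three observed variables, differing in one edge, such that $\mathcal P(\mathcal G)\subsetneq\mathcal P(\mathcal H)$. Yet every law of $\mathcal H$ whose weights generate a field not containing $\sqrt2$ lies in $\mathcal P(\mathcal G)$.*

Neither rational weights nor algebraically independent weights on any subgraph of $\mathcal H$ reveal this difference.

### 4.2 The Construction

Apply Lemma 2. We build a DAG $\mathcal F$ that generates every configuration on $\Omega$ and has a symmetry for each Boolean assignment. We then restrict some of its vertices to obtain $\mathcal G$. The restrictions are invisible for generic weights. For special weights, finding a symmetry that respects them amounts to satisfying $\Phi$.

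**Sites and slots.** A *site* $s$ is a test or a clause. It has a set $I_s$ of two or three variables and a pair $(w_s,S_s)$.

- For a test, $I_s$ is its designated pair and $(w_s,S_s)$ is the test itself.
- For a clause, $I_s$ is its variable set and $(w_s,S_s)=(X_3,\{X_1,X_2\})$.

We discard variables that belong to no site. For each site $s$ and each $\alpha\in\mathbb F_2^{I_s}$, create a latent vertex $z(s,\alpha)$, called a *slot*. The slot $z(s,0)$ is the *pointer* of $s$.

**Rivals.** The *rivals* of a test slot are the other three slots of that test.

Order the clauses, and let $\bar c\in\mathbb F_2^{I_c}$ be the unique assignment falsifying clause $c$. The *vote* of $z(c,\alpha)$ is the partial assignment $\alpha+\bar c$. The rivals of $z(c,\alpha)$ are the slots of clauses $c'\le c$ whose votes disagree with its own on some common variable. They include all other slots of $c$.

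Each slot $z$ of a site $s$ has a *wide set* and a *narrow set*:
$$W(z)=S_s\cup\{w_s\},\qquad N(z)=S_s\cup\{\text{rivals of }z\}.$$

**Helpers.** For each set $T$ that is a wide or narrow set, create a latent *helper* $h_T$ whose set of children is $T$. Note that $X$ is a wide set. A vertex *ranges over* $T$ if its set of children is $T\cup\{h_T\}$. Helpers serve only to avoid zero weights.

**The graph $\mathcal F$.** Only $X$ is observed. Starting from $\Omega$, the slots and the helpers, proceed as follows.

1. The vertices of $X$ are sinks. Each vertex of $\Omega\setminus X$ ranges over $X$. Each slot ranges over its wide set.
2. Add *hubs* $b(i,0),b(i,1)$ for each variable $i$, and two further hubs $b',b''$. Every hub has children $X$. Call all vertices created so far the *core*.
3. Form an auxiliary edge-colored undirected graph, the *frame*. For $i\in I_s$, join $z(s,\alpha)$ to $b(i,\alpha_i)$ in color $(s,i)$. Join each $u\in\Omega$ to $b'$ and $b''$ in colors $(u,b')$ and $(u,b'')$.
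4. Number the colors $1,\dots,R$ and put $M=R+|\text{core}|$. For each frame edge of color $k$, add $M+k$ vertices called *tags*. The children of each tag are the two ends of its edge.

**The graphs $\mathcal G$ and $\mathcal H$.** Obtain $\mathcal G$ from $\mathcal F$ by making each pointer range over its narrow set instead. Obtain $\mathcal H$ from $\mathcal G$ by adding the single edge $z(c^*,0)\to X_3$.

Call a slot $z$ *good* in a mixing matrix if $a_z\in\langle N(z)\rangle$, and *bad* otherwise. Three lemmas establish the reduction.

**Lemma 3 (The three models).** *The graphs $\mathcal F,\mathcal G,\mathcal H$ are irreducible DAGs of polynomial size with identical observable path ranks. Moreover,*
$$\mathcal A(\mathcal G)=\{A\in\mathcal A(\mathcal F):\text{ all pointers are good}\},$$
$$\mathcal A(\mathcal H)=\{A\in\mathcal A(\mathcal F):\text{ all pointers other than }z(c^*,0)\text{ are good}\}.$$
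*The first identity also holds for $\mathcal A^*$.*

**Lemma 4 (Accepted configurations can be relabeled).** *Every $A\in\mathcal A(\mathcal F)$ has a column permutation in $\mathcal A(\mathcal H)$. If its configuration on $\Omega$ is accepted, it has one in $\mathcal A(\mathcal G)$. If in addition $A\in\mathcal A^*(\mathcal F)$, it has one in $\mathcal A^*(\mathcal G)$.*

**Lemma 5 (Rejected configurations separate the models).** *If some simple configuration is not accepted, then $\mathcal P^*(\mathcal F)\not\subseteq\mathcal P(\mathcal G)$.*

## 5 Where the Hardness Stops

The lower bound needs both latent variables and, for DAGs, a third observed variable.

**Proposition 1 (Easy cases).** *For irreducible DAGs with at most two observed variables, exact equivalence and rank equivalence coincide. Each holds exactly when the graphs have the same number of latents and the same induced subgraph on $X$. Digraphs without latents are exactly equivalent only when they are equal.*

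The rank criterion, although it lists exponentially many conditions, can be decided in quasipolynomial time. This follows from the next result and Babai (2016).

**Proposition 2 (Complexity of rank equivalence).** *Rank equivalence of irreducible digraphs is graph-isomorphism complete. Hardness holds for DAGs with three observed variables.*

## 6 Conclusion and Limitations

Under standard complexity assumptions, the rank theory of Dai et al. cannot be upgraded to an exact theory of the same form, even without cycles. Its restriction to generic parameters is therefore essential.

Our separating weights form a set of measure zero, so the lower bound does not obstruct learning under faithfulness. The reduction also uses many latents. We leave open the complexity for a fixed positive number of latents, and the precise class for unrestricted digraphs.

# Appendix

## A Proofs of Main Results

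### A.1 Proofs of the Geometric Tools

**Proof of Lemma 1.** Suppose $A'\preceq A$. For each occupied direction $d$, split the nonzero columns of $A$ in $d$ into $m_{A'}(d)$ nonempty groups, one for each nonzero column $a'$ of $A'$ in $d$. A group contributes $a'E'$ to $AE$, where $E'$ combines the group's noise terms with nonzero coefficients.

Cramér's theorem says that a sum of independent variables is Gaussian or constant only if each summand is Gaussian or constant. The variables $E'$ are therefore admissible, and they are independent. Give the zero columns of $A'$ arbitrary independent admissible noise. This reproduces the law of $AE$.

Conversely, pick a nonzero $u_d\in d$ for each direction $d$. Choose $E$ so that each nonzero column $a_v\in d$ contributes $a_vE_v=u_d\xi_v$, with independent fair bits $\xi_v$. The support of $AE$ is the Minkowski sum
$$\Sigma=\sum_d\{0,1,\dots,m_A(d)\}\,u_d.$$
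Suppose $A'E'$ has the same law, with $A'\in\mathcal A(\mathcal G)$ and $E'$ admissible. The support of an independent sum is the closure of the sum of the supports. Hence $\Sigma=\sum_v\Sigma_v$, where $\Sigma_v=\operatorname{supp}(a'_vE'_v)$ is finite and has at least two points whenever $a'_v\ne0$.

Fix $d$. Choose a linear functional that vanishes on $d$ and on no other direction occupied in $A$ or $A'$. By the first description of $\Sigma$, it has exactly $m_A(d)+1$ maximizers on $\Sigma$. By the second, the maximizers form a translate of a sum of $m_{A'}(d)$ subsets of $d$, each with at least two points. Such a sum has at least $m_{A'}(d)+1$ points, and exactly one if $m_{A'}(d)=0$. Thus $A'\preceq A$. ∎

**Proof of Lemma 2.** *Step 1: arithmetic by ruler.* Write each gate as a difference of two subtraction-free gates. Each equation $f_i=0$ becomes $f_i^+=f_i^-$, with circuits over $0,1,+,\times$.

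View nonzero vectors as projective points, with affine chart $(s,t)\leftrightarrow(s,t,1)$. Write $PQ$ for the line through $P$ and $Q$. Put $\ell_1=e_3e_1$, $\ell_2=e_3e_2$, $\ell_\infty=e_1e_2$ and $[a]=(a,0)$. Given $U=(1,1)$ and finite points $P_i$ with first coordinates $x_i$, we obtain
$$[0]=e_3,\qquad [1]=Ue_2\cap\ell_1,\qquad J=Ue_1\cap\ell_2=(0,1),\qquad [x_i]=P_ie_2\cap\ell_1.$$
The point $Q_b=J[b]\cap\ell_\infty$ is the direction $(b,-1)$. Therefore
$$[a+b]=\big([a]e_2\cap Je_1\big)Q_b\cap\ell_1,\qquad [ab]=\big([a]Q_1\cap\ell_2\big)Q_b\cap\ell_1.$$
The parenthesized points are $(a,1)$ and $(0,a)$. For all real inputs, each step intersects two distinct lines, each through two distinct earlier points.

A fixed sequence of $r$ steps, with $r$ polynomial, thus constructs all points $[f_i^\pm(x)]$. Moreover, $a=b$ exactly when $[a],[b],J$ are linearly dependent.

*Step 2: a circuit that reads dependencies.* Let $\Omega$ consist of $X$, indices for $U,P_1,\dots,P_n$, and $r$ further indices. The *pattern* of a configuration is its set of linearly independent triples. The pattern determines whether the configuration is simple, because every independent pair extends to a basis by some $e_i$.

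Define a polynomial-size circuit $D(\beta,y)$ that acts on a pattern $\beta$ as follows. It outputs 1 if the configuration is not simple, if $U\in\ell_1\cup\ell_2\cup\ell_\infty$, or if some $P_i\in\ell_\infty$.

Otherwise, a diagonal change of coordinates makes $U=(1,1)$ and defines $x$. This change preserves the pattern, and $x$ lies in the field generated by the original coordinates. The circuit replays the $r$ steps, each time searching $\Omega$ for a point collinear with both defining pairs. If a search fails, it outputs 1. If all searches succeed, it reads off the bits $\mathbf 1[f_i(x)=0]$ and outputs the value of $C$.

Call a configuration *$D$-accepted* if $D(\beta,y)=1$ for its pattern $\beta$ and some $y$. With this notion of acceptance, (d) is immediate. For (c), let the sentence fail at $x$. Take $U=(1,1)$ and $P_i=(x_i,i+1)$. Add each new point of the ruler construction once, and fill the unused indices with further distinct points. This configuration is simple and not $D$-accepted.

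*Step 3: the formula.* Consider a circuit whose inputs are the pairs $I_j$, an arbitrary set $\beta$ of triples, and $y$. It checks that:

- $D(\beta,y)=1$;
- for each $T\in\beta$, all three tests $(X_i,T)$ are claimed;
- for each triple $T\notin\beta$, some test $(w,T\setminus\{w\})$ with $w\in T$ is claimed.

Use NOT gates and AND gates with distinct inputs, and duplicate the output gate. Let $\Phi$ consist of the usual Tseitin clauses defining the gates, together with the disjunction $c^*$ of the two outputs. Evaluating the gates on any input proves (a).

If all passing tests are claimed, the true pattern satisfies the last two checks. So (b) holds for $D$-accepted configurations. Claiming exactly the passing tests then shows that these configurations are accepted.

Conversely, if only passing tests are claimed, the last two checks force $\beta$ to be the true pattern. So accepted configurations are $D$-accepted. The two notions agree, which proves (b), (c) and (d). ∎

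### A.2 Proofs for the Construction

**Proof of Lemma 3.** Each site has at most eight slots, so the graphs have polynomial size. Every latent has at least two children.

For acyclicity, list $X$, $h_X$, $\Omega\setminus X$, the hubs, the remaining helpers of wide sets, and the slots that are not pointers. Next go through the sites, taking clauses in increasing order, and list $h_{N(z(s,0))}$ followed by $z(s,0)$. Finish with the remaining helpers and the tags. In all three graphs, children precede parents in this list.

By (1), a vertex ranging over $T$ can have any column in $\langle T\rangle$, and no other. This remains true with nonzero weights. Indeed, if $a_{h_T}=\sum_{u\in T}\gamma_ua_u$ with every $\gamma_u\ne0$, then
$$\sum_{u\in T}\mu_ua_u=\lambda a_{h_T}+\sum_{u\in T}(\mu_u-\lambda\gamma_u)a_u. \tag{3}$$
For all but finitely many $\lambda$, every coefficient on the right is nonzero.

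The three graphs differ only in the children of pointers. In each graph, a pointer $z$ satisfies $\langle N(z)\rangle\subseteq\langle W(z)\rangle$. For a test, this is because its rivals range over $W(z)$. For a clause, it is because $\langle W(z)\rangle=\mathbb R^3$. In $\mathcal H$, the children of $z(c^*,0)$ include $X$, so its column is unrestricted. The stated identities follow, and
$$\mathcal A(\mathcal G)\subseteq\mathcal A(\mathcal H)\subseteq\mathcal A(\mathcal F). \tag{4}$$

Finally, give $\mathcal F$ generic weights, and let $z$ be the pointer of $s$. The set $N(z)$ contains $S_s$ and another slot of $s$, whose column is generic in $\langle W(z)\rangle$. Since $\langle S_s\rangle$ has codimension at most one in $\langle W(z)\rangle$, the pointer is good. A generic matrix of $\mathcal F$ thus lies in $\mathcal A(\mathcal G)$. Together with (4), this shows that each submatrix has the same maximal rank in all three models. ∎

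**Proof of Lemma 4.** For an assignment $y$ of all the variables, let $\tau_y$ fix $\Omega,b',b''$ and act by
$$b(i,\delta)\mapsto b(i,\delta+y_i),\qquad z(s,\alpha)\mapsto z(s,\alpha+y|_{I_s}).$$
This map adds $y$ to all votes, so it preserves rivals and $N(\tau_yz)=\tau_yN(z)$. It also preserves the colored frame. Sending $h_T$ to $h_{\tau_yT}$ and moving tags with their edges extends it to an automorphism of $\mathcal F$.

Let $A^y$ have columns $a^y_v=a_{\tau_y(v)}$. Then $A^y$ is a mixing matrix of $\mathcal F$, with permuted weights. The pointer of $s$ is good in $A^y$ exactly when $z(s,y|_{I_s})$ is good in $A$. We choose $y$ using two observations.

*Bad clause slots have compatible votes.* Let $\Pi=\operatorname{span}(e_1,e_2)$. A bad clause slot lies outside $\Pi$. All its rivals lie in $\Pi$, since otherwise its narrow set would span $\mathbb R^3$. If two clause slots have disagreeing votes, one is a rival of the other, so they cannot both be bad. The votes of the bad clause slots therefore extend to a full assignment $t$. The only slot of clause $c$ that can be bad is $z(c,t|_{I_c}+\bar c)$.

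*Every test has a good slot.* Among four vectors in $\mathbb R^3$, one lies in the span of the others. If test $j$ passes, all four slots are good, because their columns lie in $\langle S_j\rangle$.

For each test $j$, choose $\eta|_{I_j}$ so that $z(j,(t+\eta)|_{I_j})$ is good, taking $\eta|_{I_j}=00$ when $j$ passes. By Lemma 2(a), extend $\eta$ to satisfy all clauses other than $c^*$. If the configuration is accepted, use Lemma 2(b) to satisfy $c^*$ as well.

Put $y=t+\eta$. For every clause $c$ satisfied by $\eta$ we have $\eta|_{I_c}\ne\bar c$, so $z(c,y|_{I_c})$ is good. Lemma 3, applied to $A^y$, gives all three conclusions. ∎

**Proof of Lemma 5.** *Step 1: a separating matrix.* Start from a simple configuration that is not accepted. Extend it one column at a time in the following order, keeping all columns pairwise independent. Points and lines below are projective.

1. **Slots.** For a failing test $j$, the space $\langle S_j\rangle$ has dimension two and the wide set spans $\mathbb R^3$. Put $z(j,00)$ outside $\langle S_j\rangle$ and the other three slots inside it. For a passing test, put all four slots in $\langle S_j\rangle$. For a clause $c$, put $z(c,\bar c)$ outside $\Pi=\operatorname{span}(e_1,e_2)$ and the other slots inside it.
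2. **Helpers.** Give each helper generic nonzero weights. Its children span at least two dimensions, so it gets a new direction.
3. **Hubs.** Put each hub off every line through two earlier points.
4. **Tags.** Put each tag on the line of its frame edge, and off every other line through two earlier points.

Each choice has only finitely many proper subspaces to avoid. Hubs and tags get nonzero weights, and (3) supplies nonzero weights for the slots and for $\Omega\setminus X$. So the resulting matrix $A$ lies in $\mathcal A^*(\mathcal F)$.

The slot $z(j,00)$ is bad for each failing test $j$. The slot $z(c,\bar c)$ is bad for each clause $c$: its vote is zero, so its rivals have nonzero votes and lie in $\Pi$.

*Step 2: the long lines.* The *block* of a frame edge consists of its two ends and its tags. A block of color $k$ has $M+k+2$ vertices.

No collinear triple of core points contains a hub, since its last-chosen point would be a hub placed on a forbidden line. Every frame edge has a hub as one end. Hence distinct frame edges have distinct lines, and each such line contains exactly the points of its block.

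If a line has at least three points and contains a tag, then its last-chosen point is a tag. By the placement rule, it is the line of that tag's edge. Every line other than a frame line therefore has at most $M$ points.

*Step 3: every relabeling is an assignment.* Suppose $\mathcal P^*(\mathcal F)\subseteq\mathcal P(\mathcal G)$. Lemma 1 gives $A'\in\mathcal A(\mathcal G)$ with $A'\preceq A$. Since $A$ occupies $|V|$ directions, there is a permutation $\sigma$ such that each $a'_v$ is a nonzero multiple of $a_{\sigma(v)}$.

In $A'$, each block is collinear by (1). By Step 2, $\sigma$ maps each block into a block. Two distinct blocks share at most one vertex, so together they have at least $2M+5$ vertices. A single block has at most $2M+2$. The induced map on blocks is thus injective, hence bijective. It never decreases sizes, so it preserves them. Therefore $\sigma$ maps each block onto a block of the same color.

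Every frame vertex has degree at least two, because $|I_s|\ge2$ for every site. So the frame vertices are exactly the vertices lying in two or more blocks. It follows that $\sigma$ restricts to a color-preserving automorphism of the frame. We identify it.

- Each $u\in\Omega$ is the only vertex meeting both colors $(u,b')$ and $(u,b'')$, so it is fixed.
- For $i\in I_s$, only $b(i,0)$ and $b(i,1)$ meet more than one edge of color $(s,i)$. Hence $\sigma b(i,\delta)=b(i,\delta+y_i)$ for some bit $y_i$.
- The other ends of the edges colored $(s,i)$ are the slots of $s$, and each is determined by its neighboring hubs. Hence $\sigma z(s,\alpha)=z(s,\alpha+y|_{I_s})$.

Thus $\sigma=\tau_y$ on $\Omega$ and on the slots. These vertices contain every narrow set.

*Step 4: contradiction.* All pointers are good in $A'$ by Lemma 3. So every $z(s,y|_{I_s})$ is good in $A$. By Step 1, $y|_{I_c}\ne\bar c$ for every clause $c$, and $y|_{I_j}\ne00$ for every failing test $j$. Then $y$ satisfies $\Phi$ and claims only passing tests. The configuration is therefore accepted, a contradiction. ∎

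### A.3 Proofs of the Main Theorem and Its Corollaries

**Proof of Theorem 1.** *Hardness.* Lemma 4 and (4) give $\mathcal P(\mathcal H)=\mathcal P(\mathcal F)$ for every input sentence.

If the sentence is true, every configuration is accepted by Lemma 2(d). Lemmas 3 and 4 then give $\mathcal P(\mathcal G)=\mathcal P(\mathcal F)$ and $\mathcal P^*(\mathcal G)=\mathcal P^*(\mathcal F)$. If it is false, Lemmas 2(c) and 5 show that both equalities fail.

Use the pair $(\mathcal G,\mathcal H)$ for part 1 and $(\mathcal G,\mathcal F)$ for part 2. For $p>3$, add $p-3$ isolated observed vertices to each graph. These are independent of the original variables, so all equalities and inequalities persist.

*Upper bound for DAGs and fixed $p$.* Let $\mathcal G,\mathcal H$ now be any DAGs. We express $\mathcal P(\mathcal H)\subseteq\mathcal P(\mathcal G)$ using Lemma 1. Let $x$ be the weights of $\mathcal H$. By (1), the entries of its mixing matrix $A$ have polynomial-size arithmetic circuits. Let the $f_i$ be the polynomially many $p\times p$ minors of $[A\mid I]$. Their vanishing determines the bases of this matrix, and hence the rank of every set of columns.

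Up to nonzero column scalings, every $A'\preceq A$ has columns $a'_v=a_{\sigma(v)}$ for some map $\sigma:V(\mathcal G)\to V(\mathcal H)\cup\{0\}$, where $a_0=0$. Let $y$ encode $\sigma$. By (1), these columns can be rescaled into a mixing matrix of $\mathcal G$ exactly when, for every $v$,
$$\operatorname{span}\big(a'_v,\ a'_u:u\in\operatorname{ch}_{\mathcal G}(v)\big)=\operatorname{span}\big(\varepsilon_v,\ a'_u:u\in\operatorname{ch}_{\mathcal G}(v)\big).$$
Indeed, this equality says that $\lambda_va'_v-\varepsilon_v$ lies in the span of the children's columns for some $\lambda_v\neq0$.

These conditions and the relation $A'\preceq A$ depend only on ranks, so a polynomial-size circuit checks them. The sentences for the two inclusions, written in disjoint variables, combine into one sentence of the form (2).

*General upper bound.* Quantify universally over the weights and the inverse of $I-B$ for one graph, and existentially over those for the other. The relation $\preceq$ has a polynomial-size existential description: the nonzero columns of $A'$ inject into parallel nonzero columns of $A$, and every direction of $A$ occurs in $A'$. Lemma 1 thus gives a polynomial-size $\forall\exists$ sentence over $\mathbb R$. Such sentences are decidable in polynomial space (Renegar, 1992). ∎

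**Proof of Corollary 1.** Either of the first two characterizations would place a $\Pi_2^p$-hard problem in $\Sigma_2^p$. The third would place a $\forall\mathbb R$-hard problem in $\mathsf{PH}$, which is closed under complement. ∎

**Proof of Corollary 2.** Apply the construction to the false sentence $\forall x:\ x^2-2\ne0$. Then $\mathcal P(\mathcal G)\subsetneq\mathcal P(\mathcal H)$. Suppose the weights of $\mathcal H$ lie in a subfield $K\subseteq\mathbb R$ with $\sqrt2\notin K$. The mixing matrix has entries in $K$, so its configuration is accepted by Lemma 2(d). By (4) and Lemma 4, a column permutation of it lies in $\mathcal A(\mathcal G)$. ∎

### A.4 Proofs of the Boundary Results

**Proof of Proposition 1.** List the vertices of an irreducible DAG with children before parents. The first two have fewer than two children, so they are observed. If $|X|=1$, there are therefore no latents. If $|X|=2$, no observed vertex has a latent child, and the two observed columns are independent.

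In the latter case, any list of at most $|L|$ further distinct directions can be assigned to the first latents in order, since each has two children with independent columns. The remaining latents can receive zero columns. By Lemma 1, $\mathcal P(\mathcal G)$ depends only on $|L|$ and the subgraph on $X$.

Conversely, Lemma 1 recovers these data from $\mathcal P(\mathcal G)$. The maximal number of occupied directions is $|L|+2$. The vertex $X_i$ is a sink exactly when every mixing matrix occupies the direction of $e_i$.

Generically, any two columns are independent. The entry $A_{X_i,v}$ is generically zero exactly when $v$ is the other observed vertex and is a sink. So the observable path ranks determine, and are determined by, the same data.

Now suppose neither graph has latents. Give one edge $v\to u$ of $\mathcal G$ weight one and all other edges weight zero. If $\mathcal P(\mathcal G)\subseteq\mathcal P(\mathcal H)$, Lemma 1 gives weights $B'$ on $\mathcal H$ such that $I-B'$ is a row permutation and scaling of $I-B$. Only the identity permutation keeps the diagonal nonzero. So $v\to u$ is an edge of $\mathcal H$, and symmetry finishes the proof. ∎

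**Proof of Proposition 2.** For $Y\subseteq V$, let $M_Y$ be the transversal matroid on $V$ presented by the sets $\{v\}\cup\operatorname{ch}(v)$, $v\in Y$. Its rank is $|Y|$. We use two published facts.

- Two irreducible models are rank equivalent exactly when one bijection simultaneously identifies their matroids $M_L$ and $M_{L\cup\{X_i\}}$ for all $i$. This is the combinatorial content of Theorem 2 of Dai et al., obtained from their Theorem 1 and Lemma 9.
- A transversal matroid of rank $r$ has a unique maximal presentation by $r$ sets, up to order. It is obtained from any presentation $(T_1,\dots,T_r)$ by adding to each $T_i$ the coloops of the matroid with $T_i$ deleted (Bondy & Welsh, 1971; Bondy, 1972).

Compute these maximal presentations by bipartite matching. Form the incidence graph between $V$ and all their sets, coloring each set by the matroid it presents. Rank equivalence is then isomorphism of two colored graphs, which reduces to graph isomorphism.

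For hardness, let $\Gamma$ be a simple graph of minimum degree at least two. Adding two universal vertices reduces general graph isomorphism to this case. For each vertex of $\Gamma$, create a latent with children $X_1,X_2,X_3$. For each edge $uv$, create a latent with children $u$ and $v$.

Place the vertex latents like hubs and the edge latents like tags, as in the proof of Lemma 5. This shows that the triples $T$ with $\rho(X,T)<3$ are exactly the sets $\{u,v,uv\}$. The vertices of $\Gamma$ are the elements lying in at least two such triples, and two of them are adjacent exactly when they share a triple. Rank equivalence of two such DAGs therefore implies isomorphism of the underlying graphs. The converse follows by relabeling latents. ∎

## B Related Work

**Equivalence in causal models.** The closest work is Dai et al. (2026), whose model, definition and rank criterion we use. The column swap in Example 1 is the ambiguity described by Salehkaleybar et al. (2020). Recent learning methods, such as that of Cai & Hara (2026), assume generic parameters. For covariance models, van Ommen & Mooij (2017) distinguish algebraic from distributional equivalence, and van Ommen (2024) decides the former in randomized polynomial time for bow-free acyclic graphs. Dörfler et al. (2024) prove $\forall\mathbb R$-hardness for an identifiability problem with numerical input. Our instances consist of two graphs alone, and we know of no earlier complexity classification of exact LiNG equivalence.

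**Techniques.** Lemma 1 adapts ICA identifiability (Eriksson & Koivunen, 2004) to zero and parallel columns. The ruler arithmetic is von Staudt's, as used in Mnëv's (1988) universality theorem. The frame follows the flip gadgets of Cai, Fürer & Immerman (1992), and the rival relation follows the conflict graph of Feige et al. (1996). Encoding graphs in rank-three matroids is standard, and Rao & Sarma (2011) show that bounded-rank matroid isomorphism is equivalent to graph isomorphism. The new ingredient is the system of slots, which makes the choice of a valid column permutation at degenerate weights solve a satisfiability problem while leaving every observable path rank unchanged.
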